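# A SHORT PROOF OF LOCAL CONVERGENCE FOR A FAMILY OF THREE-STEP METHODS BASED ON DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros, George and Erappa for a family of three-step methods in Banach spaces. Under their conditions on the first derivative and on the step parameters, we obtain the same radius of convergence, error bounds and uniqueness ball. The three substeps are treated as one recursion, and the error bounds and uniqueness all come from one mean value inequality. The printed statement needs small corrections: the weights must be convex (up to a common factor of modulus one), one error function contains a misprint, and the strict inequalities hold only until the solution is reached. Examples show that these corrections are necessary.

2020 *Mathematics Subject Classification*: 65J15, 65H10.

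*Key words and phrases*: three-step method, chord method, local convergence, radius of convergence.

## 1. Introduction

Let $X,Y$ be real or complex Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. We are interested in how close to a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

an iteration has to start in order to converge to it. Argyros, George and Erappa [2] studied this question for the method

$$\begin{aligned}
y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-\beta A_n^{-1}F(y_n),\\
x_{n+1}&=z_n-\gamma B_n^{-1}F(z_n),
\end{aligned}\tag{1.2}$$

in which $\alpha,\beta,\gamma$ are scalars and

$$A_n=\sum_{i=1}^p w_iF'(x_n+\theta_i(y_n-x_n)),\qquad B_n=\sum_{i=1}^p w_iF'(x_n+\theta_i(z_n-x_n)).$$

We take $\theta_i\in[0,1]$ and

$$w_i\ge0,\qquad \sum_{i=1}^p w_i=1. \tag{1.3}$$

The family contains, among others:

- Newton's method, for $\alpha=1$ and $\beta=\gamma=0$;
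- the two-step methods of Noor et al., for $\alpha=\beta=1$ and $\gamma=0$;
- their three-step methods, for $\alpha=\beta=\gamma=1$ (see [2, 6]).

Theorem 2.1 of [2] gives a radius of convergence, a bound for each substep and a uniqueness ball. Its proof locates four auxiliary radii by the intermediate value theorem. It then inverts $F'(x_n)$, $A_n$ and $B_n$ in turn, estimates each substep separately, and inverts a fourth operator to obtain uniqueness. We know of no other proof of this theorem. Unified analyses of general multi-step schemes appear in [1, 3], and a different three-step method is analysed, again substep by substep, in [8].

Our proof rests on three observations. First, by (1.3), the rule that produces $A_n$ from $y_n$ and $B_n$ from $z_n$ produces $F'(x_n)$ from $x_n$. Thus (1.2) is a single recursion and needs a single invertibility estimate. Second, every substep is a chord step $u\mapsto u-HF(u)$ with $H$ linear, and every solution of (1.1) is a fixed point of such a step. One inequality for chord steps therefore gives both the error bounds and uniqueness. Third, the error functions are monotone and ordered, so no auxiliary radius is needed. Monotonicity also gives a geometric rate. This justifies the passage to the limit, which in [2] is inferred only from the strict decrease of the errors.

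The tools are classical, and what we contribute is their arrangement. The error functions, and the splitting of the first substep that leads to $g_1$ below, come from [2]. For chord steps see Ortega and Rheinboldt [7], and for affine invariance see Deuflhard and Heindl [4]. The uniqueness argument is known from the theory of Newton's method; see Wang [9] and [8, Theorem 4.1]. We define the radius as a supremum, as Ferreira [5] does. Apart from elementary calculus, the proof uses only the Banach lemma: *if $C\in L(X,X)$ and $\|C-I\|\le f<1$, then $C$ is invertible and $\|C^{-1}\|\le 1/(1-f)$.*

Read literally, the statement in [2] is false, and we correct it in three places.

- Only $\sum|w_i|=1$ is assumed there, but the estimate [2, (2.18)] also uses $\sum w_i=1$. Together these conditions are (1.3). Remark 2.2(2) and Example 3.1 show that we lose no weights for which the theorem is true.
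- The definition of $g_3$ there has $\beta$ in place of $\gamma$. We use $\gamma$, as does the estimate [2, (2.23)].
- The errors decrease strictly only while $x_n\neq x^*$.

Section 2 contains the theorem and its proof, and Section 3 contains the examples.

## 2. Local convergence analysis

Fix $L_0,L>0$ and $M\ge1$ such that

$$(1+M|\beta|)(1+M|\gamma|)M|1-\alpha|<1. \tag{2.1}$$

Write $(\lambda_1,\lambda_2,\lambda_3)=(\alpha,\beta,\gamma)$ and $\theta=\sum w_i\theta_i\in[0,1]$. For $t\ge0$ put $g_0(t)=1$ and, recursively,

$$f_k(t)=L_0t\,\bigl(1-\theta+\theta g_{k-1}(t)\bigr)\qquad(k=1,2,3),$$

$$g_1(t)=\frac{Lt/2+M|1-\alpha|}{1-L_0t},\qquad g_k(t)=\Bigl(1+\frac{M|\lambda_k|}{1-f_k(t)}\Bigr)g_{k-1}(t)\quad(k=2,3).$$

Note that $f_1(t)=L_0t$. As soon as $f_k(t)\ge1$, we give $g_k(t),\dots,g_3(t)$ the value $+\infty$. Define

$$r=\sup\{t\ge0: g_3(t)<1\}.$$

The function $g_3$ is finite and continuous near $0$, and (2.1) says that $g_3(0)<1$. Hence $0<r\le1/L_0$. The formulas show successively that $g_1,g_2,g_3$ are nondecreasing and that $g_1\le g_2\le g_3$. Therefore

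$$f_k(t)<1\quad\text{and}\quad g_k(t)<1\qquad(0\le t<r,\ k=1,2,3). \tag{2.2}$$

The number $r$ is the radius of [2]; see Remark 2.2(1). We write $U(v,\rho)$ for an open ball and $\bar U(v,\rho)$ for the corresponding closed ball.

**THEOREM 2.1.** *Assume* (1.3) *and* (2.1). *Let $F$ be Fréchet differentiable on the convex set $D$, and let $x^*$ satisfy $U(x^*,r)\subseteq D$, $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$. Assume that for all $x,y\in D$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|, \tag{2.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M. \tag{2.5}$$

*Then for every $x_0\in U(x^*,r)$ the points $x_n,y_n,z_n$ of* (1.2) *exist and lie in $U(x^*,r)$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad \|z_n-x^*\|\le g_2(t_n)t_n,\qquad \|x_{n+1}-x^*\|\le g_3(t_n)t_n, \tag{2.6}$$

*and each right-hand side is less than $t_n$ unless $x_n=x^*$. Moreover, $t_n\le g_3(t_0)^nt_0$, so $x_n\to x^*$. Finally, for every $T\in[r,2/L_0)$, the set $\bar U(x^*,T)\cap D$ contains no zero of $F$ other than $x^*$.*

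*Proof.* Replacing $F$ by $u\mapsto F'(x^*)^{-1}F(x^*+u)$ only translates the iterates, so we may assume that $x^*=0$ and $F'(0)=I$. For $u\in D$ we have $F(u)=\int_0^1F'(su)u\,ds$. Hence, for every $H\in L(X,X)$,

$$\|u-HF(u)\|\le\|u\|\int_0^1\|I-HF'(su)\|\,ds. \tag{2.7}$$

Let $x=x_n$ have norm $t<r$, and write $u_0,u_1,u_2,u_3$ for $x_n,y_n,z_n,x_{n+1}$. By (1.3), method (1.2) reads

$$u_k=u_{k-1}-\lambda_kC_k^{-1}F(u_{k-1}),\qquad C_k=\sum_{i=1}^pw_iF'\bigl((1-\theta_i)x+\theta_iu_{k-1}\bigr).$$

We claim that $u_k$ exists and $\|u_k\|\le g_k(t)t$. This is clear for $k=0$. If it holds for $k-1$, then $\|u_{k-1}\|\le t$, so $C_k$ is defined. By (1.3), (2.3) and (2.2),

$$\|C_k-I\|\le L_0\bigl((1-\theta)t+\theta\|u_{k-1}\|\bigr)\le f_k(t)<1.$$

Thus $C_k$ is invertible and $\|C_k^{-1}\|\le1/(1-f_k(t))$. Apply (2.7) with $u=u_{k-1}$ and $H=\lambda_kC_k^{-1}$. For $k=2,3$, condition (2.5) bounds the integrand by $1+M|\lambda_k|/(1-f_k(t))$, which gives the claim. For $k=1$ we have $C_1=F'(x)$, and by (2.4) and (2.5) the integrand is

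$$\bigl\|C_1^{-1}\bigl[F'(x)-F'(sx)+(1-\alpha)F'(sx)\bigr]\bigr\|\le\frac{L(1-s)t+M|1-\alpha|}{1-L_0t}.$$

The right-hand side has integral $g_1(t)$. This proves the claim, and with it (2.6).

By (2.2), the bounds in (2.6) are at most $t_n$, and less than $t_n$ if $t_n>0$. So the iteration continues inside $U(0,r)$ with $t_n\le t_0$. Since $g_3$ is nondecreasing, $t_{n+1}\le g_3(t_0)t_n$, where $g_3(t_0)<1$.

Finally, if $u\in D$ and $F(u)=0$, then (2.7) with $H=I$ and (2.3) give $\|u\|\le L_0\|u\|^2/2$. Hence $u=0$ or $\|u\|\ge2/L_0$. ∎

**REMARK 2.2.** 1. In [2] the radius is $\min\{r_1,r_2,\bar r_3\}$, where $r_1$, $r_2$ and $\bar r_3\in(0,r_2)$ are the first points at which $g_1$, $g_2$ and $g_3$, respectively, equal $1$. Since $g_3$ is strictly increasing where it is finite, $\bar r_3=r$. By (2.2), $r_1,r_2\ge r$. So the two radii agree. Our definition also applies when $\gamma=0$, in which case there is no such $\bar r_3$.

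2. Suppose that, instead of (1.3), we have $\sum|w_i|=1$ and that $\sigma=\sum w_i$ has modulus $1$. Equality in the triangle inequality gives $w_i=\sigma|w_i|$. Replacing $(w_i,\beta,\gamma)$ by $(|w_i|,\beta/\sigma,\gamma/\sigma)$ changes neither the iterates nor the error functions of [2], which involve only the moduli of these parameters. So Theorem 2.1 covers these weights too, with $\theta=\sum|w_i|\theta_i$.

3. For $\alpha=\beta=\gamma=1$ the same recursion gives order at least four. Keep (1.3) and (2.3), replace (2.4) and (2.5) by continuity of $F'$, and replace $r$ by $R=2/(5L_0)$, so that $U(x^*,R)\subseteq D$. In the notation of the proof, if $\|u_{k-1}\|\le t<R$, then $\|C_k-I\|\le L_0t<2/5$. Hence

$$\|I-C_k^{-1}F'(su_{k-1})\|\le\|C_k^{-1}\|\bigl(\|C_k-I\|+\|I-F'(su_{k-1})\|\bigr)\le\tfrac53L_0t(1+s).$$

Now (2.7) gives $\|u_k\|\le(t/R)\|u_{k-1}\|$. Thus the method converges from every $x_0\in U(x^*,R)$, and

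$$\|x_{n+1}-x^*\|\le R^{-3}\|x_n-x^*\|^4.$$

The center condition is used on its own in this way in [10] for Newton's method, and in [8, Theorem 5.2] for another three-step method.

## 3. Numerical examples

The first two examples explain the corrections listed in the introduction. In both, $X=Y=D$ is the scalar field, $F(x)=x$, $x^*=0$ and $L_0=L=M=1$, so that (2.3)–(2.5) hold. The third example illustrates the computation of $r$.

**Example 3.1.** Take any weights with $\sum|w_i|=1$ that are not covered by Remark 2.2(2). Then $\sigma=\sum w_i$ satisfies $|\sigma|<1$, and $A_0=\sigma$. Let $\alpha=9/10$ and $\beta=\gamma=-\sigma$, so that (2.1) holds. If $\sigma=0$, then $A_0$ is not invertible, for this or any other choice of parameters. Otherwise $z_0=x_0/5$, whereas

$$g_2(0)=\frac{1+|\sigma|}{10}<\frac15.$$

So the second bound in (2.6) fails for all sufficiently small $x_0\ne0$.

**Example 3.2.** Let $p=w_1=\theta_1=1$, $\alpha=9/10$, $\beta=-1$ and $\gamma=-2$. Then (2.1) holds and $x_1=3x_0/5=g_3(0)x_0$. With $\beta$ in place of $\gamma$ in the definition of $g_3$, its value at $0$ would be $2/5$, and the third bound in (2.6) would fail for small $x_0\ne0$.

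If we take $\alpha=1$ instead, then $x_1=x^*$, and the errors cannot decrease strictly from then on.

**Example 3.3.** Let $X=Y=\mathbb R$, $D=[-1,1]$ and $F(x)=x+x|x|/2$. Then $F'(x)=1+|x|$, so $F$ has no second derivative at $x^*=0$, and we may take $L_0=L=1$ and $M=2$. For $\alpha=\beta=\gamma=p=w_1=1$ and $\theta_1=0$,

$$g_3(t)=\frac{t(3-t)^2}{2(1-t)^3}\qquad(0\le t<1).$$

Hence $r$ is the root of $3t^3-12t^2+15t-2$ in $(0,1)$, and $0.150<r<0.151$. Remark 2.2(3) gives convergence of order at least four on the larger interval $|x_0|<0.4$.
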